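# Profile likelihood ratio tests in generalized single-index models with many covariates and many knots

Claude

*Autonomous unpublished manuscript*

**Abstract.** The profile likelihood ratio test for index coefficients is known to be asymptotically chi-squared when the link is a fixed spline and the number of covariates is fixed. Here the link is an unknown smooth function, and the numbers of covariates $d$, spline coefficients $K$ and restrictions $r$ may all grow with $n$. Apart from logarithmic factors and a bound on the smoothing bias, the chi-squared calibration is shown to hold if $d(d+K^3)\ll n\sqrt r$ and $dK^2\ll n$. For tests of the whole index this permits nearly $n^{2/3}$ covariates, and every edge of the resulting range of $(d,K)$ is shown to be sharp. The smoothing parameter may depend on the data, and with fixed knots its critical order is $n^{-1/4}$.

**Keywords:** generalized single-index models; penalized splines; Wilks phenomenon; critical dimension

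## 1. Introduction

Single-index models reduce a regression on many covariates to a regression on one linear combination of them. In a generalized single-index model (GSIM), the response $Y$ given $x\in\mathbb R^d$ has density

$$\exp\left\{\frac{y\,g(x^T\beta)-b(g(x^T\beta))}{\varphi}+c(y;\varphi)\right\},\tag{1}$$

where $b$ is known, $\varphi$ is a dispersion parameter and the link $g$ is unknown.

Zhang and Huang (2016) test $r$ linear restrictions on $\beta$ by fitting $g$ with penalized splines and comparing two maximized profile likelihoods. Their Proposition 1 gives a $\varphi\chi^2_r$ limit for this profile likelihood ratio test (PLRT). It assumes that $g$ is exactly a spline with fixed knots, that $d$ is fixed, and that the smoothing parameter is $o(n^{-1/2})$. The model is then parametric.

This paper asks how large the model can be before the calibration breaks down. We approximate a smooth $g$ with $K$ spline coefficients and let $d$, $K$ and $r$ grow together. Provided the smoothing bias is controlled, the PLRT is valid whenever

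$$d(d+K^3)\ll n\sqrt r\qquad\text{and}\qquad dK^2\ll n,\tag{2}$$

where $\ll$ allows for a power of $\log n$. Confidence regions for $\beta$ are obtained by testing the whole index, so that $r=d-1$. In that case (2) reads

$$K^3\sqrt d\ll n,\qquad K^2d\ll n,\qquad d^{3/2}\ll n.\tag{3}$$

We show that just beyond any of these three boundaries, a true null hypothesis can be rejected with probability tending to one. The last boundary is familiar from parametric models. The first two show that covariates and knots cannot be budgeted separately.

## 2. Related methods

### 2.1. Likelihood-type tests with an unknown link

For fixed $d$, kernel-based Wilks theorems were proved by Liang et al. (2010) and Cui, Härdle and Zhu (2011). The closest result to ours is that of Andresen (2014), for least squares with a wavelet sieve. The remainder in that Wilks expansion is governed by $(d+K)^{5/2}/\sqrt n$, which requires $d+K\ll n^{1/5}$.

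Lam and Fan (2008) assume $d^5/n\to0$ in generalized varying-coefficient partially linear models. Cui, Guo and Zhang (2024) test a fixed number of linear coefficients in the presence of a sparse index, under conditions that allow $o(n^{1/6})$ active index covariates. For Gaussian covariates, other statistics are available, including the exact conditional score test of Xu et al. (2026) and the adjusted estimators of Sawaya, Uematsu and Imaizumi (2024). We assume neither sparsity nor Gaussian covariates.

### 2.2. Parametric models of growing dimension

Portnoy (1988) obtained the condition $d^{3/2}/n\to0$ for exponential families. Chardon, Pathak and Zhivotovskiy (2026) show that the same ratio governs logistic regression with Gaussian design. By (3), an unknown link need not lower this exponent.

Our proofs borrow several ideas. The least favourable submodel comes from Severini and Wong (1992) and Murphy and van der Vaart (2000). Lemma 5 is a leave-one-out analogue of the second-order Stein bound of Bellec and Zhang (2021). The quadratic term behind the $K^3$ boundary is akin to that of Cattaneo, Jansson and Newey (2018). The counterexamples condition on fitted values as in Milliken and Graybill (1970).

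## 3. Model and main results

### 3.1. Model and estimation

The observations $(x_i,Y_i)$ are independent with a common law, which may depend on $n$. Let $\beta_*$ be the true unit vector, and put

$$U=x^T\beta_*,\qquad \epsilon=Y-b'(g(U)),\qquad w=b''(g(U)).$$

The index $U$ has support $\mathcal U$, a fixed compact interval. Let $\mathcal S$ be the $K$-dimensional space of cubic splines on $\mathcal U$ with quasi-uniform knots. These splines, and $g$, are continued linearly outside $\mathcal U$. Write $\Omega(f_1,f_2)=\int f_1''f_2''$ and

$$\ell_n(\beta,s)=\sum_{i=1}^n\{Y_is(x_i^T\beta)-b(s(x_i^T\beta))\}.$$

As in Zhang and Huang (2016), the parameter space is compact. The vector $\beta$ ranges over a closed subset $\mathcal B$ of the unit sphere. Splines satisfy $s(\mathcal U)\subset\Theta$, for a compact interval $\Theta$ interior to the natural parameter space. Outside $\Theta$ we continue $b$ so that $b''$ is bounded away from zero and $b'',b''',b''''$ are bounded. For normal responses $b$ is left as it is.

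Let $\hat s_\beta$ maximize $\ell_n(\beta,s)-\frac n2\lambda\Omega(s,s)$, and let $pl(\beta)=\ell_n(\beta,\hat s_\beta)$. To test $H_0:M\beta=0$, where $M$ has rank $r$ with $1\le r<d$, the PLRT uses

$$T_n(\lambda)=2\Big\{\sup_{\beta\in\mathcal B}pl(\beta)-\sup_{\beta\in\mathcal B,\ M\beta=0}pl(\beta)\Big\}.$$

**Remark 1.** Result 1 and Proposition 1 also hold if one discards every $\beta$ at which a fitted value leaves the interior of $\Theta$. The continuation of $b$ then plays no role.

### 3.2. Large sample properties

Let $\lambda_n$ be a non-random upper bound for $\lambda$. We measure the smoothing bias by

$$\rho=\min_{s\in\mathcal S}\max_{j\le2}K^{-j}\sup_{\mathcal U}|(s-g)^{(j)}|,\qquad \tau=\rho+\lambda_nK^2,$$

and set

$$\Delta=\frac{d(d+K^3)}n+d\tau+\sqrt{nd}\,\big(K\tau^2+\rho K^{-2}\big).$$

Let $q(U)$ be the coordinatewise projection of $g'(U)x$ onto $\{s(U):s\in\mathcal S\}$ in $L^2$ with weight $w$. Define

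$$\xi=g'(U)x-q(U),\qquad I=E(w\xi\xi^T),\qquad S_n=n^{-1/2}\sum_i\epsilon_i\xi_i.$$

For a subspace $\mathcal V\subset\beta_*^\perp$ with orthogonal projection $\Pi$, let $A_{\mathcal V}$ be the Moore–Penrose inverse of $\Pi I\Pi$. Write $\mathcal B_{\mathcal V}=\mathcal B\cap(\mathbb R\beta_*+\mathcal V)$.

**Result 1 (Wilks expansion).** *There is a numerical constant $c_0$ with the following property. Suppose that Assumptions A1–A4 in the Appendix hold and that $(\log n)^{c_0}(\Delta/\sqrt d+dK^2/n)\to0$. Then, for any non-random sequence of subspaces $\mathcal V$,*

$$\sup_{0\le\lambda\le\lambda_n}\Big|2\Big\{\sup_{\mathcal B_{\mathcal V}}pl-pl(\beta_*)\Big\}-S_n^TA_{\mathcal V}S_n\Big|=O_p\big\{(\log n)^{c_0}(\sqrt\Delta+\Delta)\big\}.$$

### 3.3. Profile likelihood ratio test

**Proposition 1 (Profile likelihood ratio test).** *Suppose that A1–A4 and $H_0$ hold, and that*

$$(\log n)^{2c_0}\Big(\frac{\Delta}{\sqrt r}+\frac{dK^2}n\Big)\to0.$$

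*Let $\hat\lambda\in[0,\lambda_n]$ be any function of the data, and let $\hat\varphi/\varphi=1+o_p(r^{-1/2})$. Then*

$$\sup_y\big|\Pr\{T_n(\hat\lambda)/\hat\varphi\le y\}-\Pr(\chi_r^2\le y)\big|\to0.$$

For example, suppose $g$ has four bounded derivatives and $\lambda_n=K^{-6}$, so that $\tau=O(K^{-4})$.

* If $r\asymp d$, the conditions reduce to (3) and $K\gg n^{1/12}$. The choice $K\asymp n^{1/9}$, which is optimal for estimating $g$, permits every $d\ll n^{2/3}$.
* For arbitrary $r$, the choice $K\asymp n^{1/7}$ permits every $d\ll n^{1/2}$.
* For fixed $d$, the whole range $n^{1/12}\ll K\ll n^{1/3}$ is permitted.

If instead $d$ and $K$ are fixed and $g\in\mathcal S$, the only rate condition is $\lambda_n\ll n^{-1/4}$.

**Remark 2.** Proposition 1 uses the same $\hat\lambda$ in both fits. Suppose that each fit instead minimizes $-2\sup pl+\mathrm{pen}(\lambda)$ over $[0,\lambda_n]$, with a common function $\mathrm{pen}$. The difference of the two minima lies between $\inf_\lambda T_n$ and $\sup_\lambda T_n$, so it has the same calibration.

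## 4. Sharpness studies

Throughout this section $U$ is uniform on $[-1,1]$, and $z\sim N(0,\mathrm{Id}_{d-1})$ is independent of $U$. The knots are equally spaced, $\Theta=[-2,2]$, $\varphi=1$, $\beta_*=(1,0,\dots,0)^T$, and $\mathcal B$ is the hemisphere $\beta_1\ge0$. We test the true hypothesis $\beta_2=\dots=\beta_d=0$, so $r=d-1$.

In Propositions 2 and 3 we take $x=(U,z^T)^T$, $g(u)=u$ and $\lambda=0$, so there is no smoothing bias. Let $d\asymp n^{\nu_1}$ and $K\asymp n^{\nu_2}$, where $0<\nu_1<1$ and $0<\nu_2<1/3$. Proposition 1 applies when $(\nu_1,\nu_2)$ is inside the polygon with vertices

$$(0,0),\quad(0,\tfrac13),\quad(\tfrac12,\tfrac14),\quad(\tfrac23,\tfrac16),\quad(\tfrac23,0).$$

### 4.1. Continuous responses

**Proposition 2.** *Let the responses be normal. Suppose that either (I) $\nu_1+2\nu_2>1$, or (II) $\nu_1+2\nu_2<1$ and $\nu_1+6\nu_2>2$. Then $(T_n-r)/\sqrt r\to\infty$ in probability.*

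### 4.2. Binary responses

**Proposition 3.** *Let the responses be Bernoulli and let $\nu_1>2/3$. Then $(T_n-r)/\sqrt r\to\infty$ in probability.*

In both cases the Type 1 error rate tends to one. Together the two propositions cover all the exponents considered outside the closed polygon, apart from a segment of the line $\nu_1+2\nu_2=1$.

### 4.3. Heavy smoothing

**Proposition 4.** *Let the responses be normal, with $d=2$, $K=4$, $x=(U,U+z)^T$ and $g(u)=u^3$. If $n^{1/4}\lambda\to\lambda_*\in(0,\infty)$, then at any nominal level the lower limit of the Type 1 error rate exceeds that level.*

## 5. Discussion

For tests of the whole index, the exponents in (3) describe the range of validity of the PLRT. We have not determined the logarithmic factors. Nor do we claim that (2) is necessary when $r$ is much smaller than $d$, or that the bias terms are optimal when $K$ or $d$ grows. Our conditions require the index density to be bounded below on the interval carrying the knots, which the fixed-knot theory does not. Removing this requirement is a natural next step.

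## Appendix

The following regularity conditions hold with constants $c,C>0$ that do not depend on $n$, for every unit vector $a$.

**A1.** $E(\epsilon\mid x)=0$, $E(\epsilon^2\mid x)=\varphi w$ with $\varphi>0$ fixed, and $E(e^{c|\epsilon|}\mid x)\le C$. The set $g(\mathcal U)$ is at distance at least $c$ from the complement of $\Theta$.

**A2.** $E\exp\{c(a^Tx)^2\}\le C$. On $\mathcal U$, the density of $U$ is at least $c$ and is $C$-Lipschitz.

**A3.** On $\mathcal U$, the derivatives of $g$ up to order three and of $u\mapsto E(a^Tx\mid U=u)$ up to order two are bounded by $C$.

**A4.** $\mathcal B$ contains all unit vectors within distance $c$ of $\beta_*$, and $E\operatorname{var}\{g(U)\mid x^T\beta\}\ge c\|\beta-\beta_*\|^2$ for $\beta\in\mathcal B$.

Model (1) implies the moment conditions in A1 and is not otherwise used.

Here is a sufficient condition for the inequality in A4. Suppose that $\mathcal B$ stays away from $-\beta_*$. Suppose also that, for each unit $a\perp\beta_*$, the pair $(U,a^Tx)$ has density at least $c$ on a disc of radius $c$ on which $|g'(U)|\ge c$. Along chords of this disc on which $x^T\beta$ is constant, $g(U)$ is then monotone with slope at least $c\sin\angle(\beta,\beta_*)$, which gives the inequality. All the examples of Section 4 satisfy this condition and A1–A3.

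## Supplemental material: proofs

### S1. Notation and uniform bounds

Write $\mathbb P_n$ for the sample average and $P$ for expectation over a fresh observation. Let $\|\cdot\|_2$ be the $L^2$ norm, $\|f\|^2=Pwf(U)^2$, $\|f\|_\lambda^2=\|f\|^2+\lambda\Omega(f,f)$ and $|a|_x=\|a\|+|a^Tx|$.

In the proofs, $A\lesssim B$ and $A=O(B)$ mean $|A|\le C(\log n)^cB$ with a numerical exponent $c$. For random $A$, this must hold with probability at least $1-n^{-D}$ for every fixed $D$, with $C=C(D)$. Our variables have polynomially bounded moments, so such bounds pass to expectations up to an error $n^{-10}$, which we omit. In particular, $|\epsilon|\lesssim1$ and $|a|_x\lesssim\|a\|$ may be used under $P$. The weaker relation $A\lesssim_pB$ means $A=O_p\{(\log n)^cB\}$. All bounds are uniform in $\lambda\le\lambda_n$.

Put

$$\sigma=\sqrt{d/n},\quad \eta_0=\sqrt{K/n}+\tau,\quad\eta=\eta_0+\sigma,\quad\gamma=K\eta,\quad\omega=\frac{K^{3/2}}n+K\tau^2,\quad R=\frac{d(d+K^3)}n.$$

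Sections S1–S5 assume the conditions of Result 1. Then $dK^2\tau^2\le K\sigma\Delta\le\Delta$, so $\gamma^2\le C(\Delta/d+dK^2/n)$. We take $c_0$ so large that $\gamma$ absorbs all the logarithmic factors below. Since $\Delta\le d$, we also have

$$\sigma(K\eta_0+\sigma)+\omega+\rho K^{-2}\lesssim\sqrt{\Delta/n},\qquad n\sigma\omega\lesssim\sqrt\Delta+\Delta,\qquad \sqrt K\eta_0^2\lesssim\omega\le1/K.\tag{4}$$

**Splines.** Define

$$f^\sharp(y)=\max_{j\le2}\sup_{|y'-y|\le1/K}K^{-j}|f^{(j)}(y')|,\qquad\|f\|_\sharp=\|f^\sharp(U)\|_2+K^{-1/2}\sup_{\mathcal U}f^\sharp.$$

Equivalence of norms on each knot interval gives $\|f\|_\sharp\le C\|f\|$ for $f\in\mathcal S$.

We use two standard facts. First, a function with two bounded derivatives is within $CK^{-2}$ of a spline with bounded second derivative (Schumaker 2007, Chapter 6). Second, the weighted projection onto $\mathcal S$ is bounded in supremum norm. This holds because the B-spline Gram matrix is banded and well conditioned, so the entries of its inverse decay geometrically (Demko 1977).

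Let $s_*$ be the projection of $g$, and write $q_a=a^Tq$. For unit $a$ and $f\in\mathcal S$, it follows that $q_a,q_a',q_a'',s_*''$ are bounded on $\mathcal U$, that $(s_*-g)^\sharp\le C\rho$ on $\mathcal U$, and that

$$Pw\xi f(U)=0,\qquad \|Pw\xi(s_*-g)(U)\|\le C\rho K^{-2},\qquad|\Omega(q_a,f)|+|\Omega(s_*,f)|\le CK^2\|f\|.\tag{5}$$

By A2, A3 and integration by parts, every continuously differentiable $F$ satisfies

$$|Pw\,a^Tx\,F'(U)|\le C\sup_{\mathcal U}|F|.\tag{6}$$

**The least favourable submodel.** Let $t$ range over $\mathcal N=\{t\in\mathbb R^d:\|t\|\le\eta(\log n)^{c_1}\}$, where $c_1$ is fixed in Section S5. Put $\kappa=\|t\|+\sigma$ and

$$u=U+x^Tt,\qquad\vartheta_t=(g-q_t)(u),\qquad\mu_t=b'(\vartheta_t)-b'(\vartheta_0).$$

The derivative of $\vartheta_t$ in a unit direction $a$ is $\dot\vartheta_t=(g-q_t)'(u)a^Tx-q_a(u)$. Let $X$ denote a sum of boundedly many terms $|a|_x$ with unit $a$. Then

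$$|\vartheta_t-\vartheta_0|+|\mu_t|\lesssim\kappa X,\qquad|\dot\vartheta_t|\lesssim X,\qquad|\dot\vartheta_t-a^T\xi|+|b''(\vartheta_t)\dot\vartheta_t-wa^T\xi|\lesssim\kappa X^2.\tag{7}$$

**Lemma 1.** *Consider functions $F$ of an observation, indexed by a subset of a ball of radius $n^C$ in $\mathbb R^p$. Suppose that $F$ and its Lipschitz constant in the index are at most $\{n(1+\|x\|+|\epsilon|)\}^C$. Let $\mathcal E=\{|\epsilon|\le C\log n,\ \|x\|\le n\}$. Then, simultaneously for all $F$,*

$$|(\mathbb P_n-P)F|\lesssim\|F\|_2\sqrt{p/n}+\|F1_{\mathcal E}\|_{\psi_1}\,p/n+n^{-10},$$

*where $\|\cdot\|_{\psi_1}$ is the sub-exponential norm.*

*Proof.* By A1 and A2 we may replace $F$ by $F1_{\mathcal E}$. Let $v$ and $B$ be the two norms, each increased by $n^{-11}$. Splitting at $|F|=CB\log n$ gives $P|F|^j\le Cj!\,v^2(CB\log n)^{j-2}$ for $j\ge2$. Apply Bernstein's inequality on a net of $n^{Cp}$ indices that approximates every $F1_{\mathcal E}$ uniformly within $n^{-12}$. ∎

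The functions below belong to finitely many such families. Their indices are boundedly many vectors and splines, so $p\le C(K+d)$. We may therefore substitute estimated splines.

Write $F=\mathcal O(\alpha)$ if $\|F\|_2\lesssim\alpha$ and $|F|\lesssim\sqrt K\alpha X$. For $\alpha=\|f\|_\sharp$, $t,t'\in\mathcal N$ and $j=0,1$, the mean value theorem gives

$$f(u)=\mathcal O(\alpha),\quad f'(u)a^Tx=\mathcal O(K\alpha),\quad f^{(j)}(u)-f^{(j)}(u')=\mathcal O\{K^{j+1}\alpha(\|t-t'\|+1/n)\},\tag{8}$$

where $u'=U+x^Tt'$. Lemma 1 yields two rules.

* **(R1)** If $F=\mathcal O(\alpha)$, then $(\mathbb P_n-P)F^2\lesssim\gamma\alpha^2$. Hence $\mathbb P_n|F_1F_2|\lesssim\alpha_1\alpha_2$ whenever $F_j=\mathcal O(\alpha_j)$.
* **(R2)** If $|F_1|\lesssim(1+|\epsilon|)X$ and $F_2=\mathcal O(\alpha)$, then $(\mathbb P_n-P)F_1F_2\lesssim\eta\alpha$. When only splines are indices, $\eta_0$ may replace $\eta$.

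### S2. The fitted link

By (8) and R1, $\mathbb P_nf(u)^2\ge c\|f\|^2$ for all $f\in\mathcal S$ and $t\in\mathcal N$. The penalized criterion at $\beta_*+t$, divided by $n$, is therefore strongly concave for $\|\cdot\|_\lambda$. Let $\hat s_t$ be its unconstrained maximizer. By the implicit function theorem, $\hat s_t$ is continuously differentiable in $t$. Put

$$h=\hat s_0-g,\quad k_t=\hat s_t-\hat s_0+q_t,\quad e_t=Y-b'(\hat s_t(u)),\quad\hat w_t=b''(\hat s_t(u)),$$

and $H_t=b'(\vartheta_t+h(u))-b'(\vartheta_t)$. The first identity below is the score equation, and the second defines $v_t\in\mathcal S$:

$$\mathbb P_ne_tf(u)=\lambda\Omega(\hat s_t,f)=\mathbb P_n\hat w_tv_t(u)f(u)+\lambda\Omega(v_t,f),\qquad f\in\mathcal S.\tag{9}$$

The index and the link interact through the linear functional

$$\mathcal C_t[f]=\mathbb P_n\big[\epsilon\{f(u)-f(U)\}-\mu_tf(u)\big].$$

Let $\|\mathcal C_t\|$ be its norm on $(\mathcal S,\|\cdot\|)$, and put $\pi_t=K\eta_0\kappa+\|\mathcal C_t\|$.

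Choose an orthonormal basis $(\phi_j)$ of $\mathcal S$ that diagonalizes $\Omega$, with eigenvalues $\Omega_j\le CK^4$. Put $\delta_j=(1+\lambda\Omega_j)^{-1}$, $g_j=Pwg\phi_j$ and $\bar\epsilon_j=\mathbb P_n\epsilon\phi_j$. A function written without an argument is evaluated at $U$. By (5), $\sum_j\Omega_j^2g_j^2\le CK^4$. Define

$$f_\lambda=s_*-g-\sum_j(1-\delta_j)^2g_j\phi_j,\qquad\bar f_\lambda=\sum_j(2\delta_j-\delta_j^2)\bar\epsilon_j\phi_j.$$

**Lemma 2.** *The following hold uniformly on $\mathcal N$.*

*(a) $\|\mathcal C_t-\mathcal C_{t'}\|\lesssim\gamma(\|t-t'\|+1/n)$. In particular, $\pi_t\lesssim\gamma\kappa$.*

*(b) $\|\hat s_0-s_*\|_\lambda+\|v_0\|_\lambda\lesssim\eta_0$ and $\|k_t\|_\lambda+\|v_t-v_0\|_\lambda\lesssim\pi_t$.*

*(c) $h+v_0-f_\lambda-\bar f_\lambda$ is a spline of norm $O(\omega)$. The vector $V=\mathbb P_n\{(H_0+\hat w_0v_0)h'+H_0v_0'\}x$ satisfies $\|V\|\lesssim\omega$.*

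*Proof.* (a) For $\|f\|\le1$, the difference is

$$\mathbb P_n(\epsilon-\mu_{t'})\{f(u)-f(u')\}-\mathbb P_n(\mu_t-\mu_{t'})f(u).$$

The first term is bounded by (8), R1 and R2. In the second, R2 replaces $\mathbb P_n$ by $P$, (7) replaces $\mu_t-\mu_{t'}$ by $w\xi^T(t-t')$, and (8) replaces $f(u)$ by $f(U)$. Each replacement is within the stated error, and what remains is zero by (5). Finally, $\mathcal C_0=0$.

(b) Let $\|f\|_\lambda\le1$. By strong concavity, the distance from a spline to the maximizer is at most a constant times the norm of the gradient at that spline. At $t=0$ and $s_*$, the gradient is

$$\mathbb P_n\epsilon f+\mathbb P_n\{b'(g)-b'(s_*)\}f-\lambda\Omega(s_*,f)\lesssim\eta_0.$$

This bounds $\hat s_0-s_*$. It follows that $\lambda\Omega(\hat s_0,f)\lesssim\eta_0$, so (9) bounds $v_0$.

Thus $\|h\|_\sharp\lesssim\eta_0$ and $H_t=\mathcal O(\eta_0)$. Moreover,

$$|H_t-H_0|\le C|h(u)-h(U)|+C|\vartheta_t-\vartheta_0||h(U)|=\mathcal O(K\eta_0\kappa).$$

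By (9) at $t=0$, the gradient at $t$ and $\hat s_0-q_t$ is

$$\mathcal G_t[f]=\mathcal C_t[f]-\mathbb P_n\{H_tf(u)-H_0f(U)\}+\lambda\Omega(q_t,f)\lesssim\pi_t.\tag{10}$$

This bounds $k_t$. Consequently $\hat w_t-\hat w_0=\mathcal O(\kappa)$ and $\hat w_tv_0(u)-\hat w_0v_0(U)=\mathcal O(K\eta_0\kappa)$. Hence

$$\mathbb P_n\{\hat w_tv_0(u)f(u)-\hat w_0v_0(U)f(U)\}\lesssim K\eta_0\kappa\|f\|.\tag{11}$$

Now subtract the equations defining $v_t$ and $v_0$. By (11) and $\lambda\Omega(k_t-q_t,f)\lesssim\pi_t$, we obtain the bound on $v_t-v_0$.

(c) Both $h$ and $v_0$ are $O(\sqrt K\eta_0)$ on $\mathcal U$. By R2 and Taylor's formula,

$$\mathbb P_nH_0f=Pwhf+O(\omega),\qquad\mathbb P_n\hat w_0v_0f=Pwv_0f+O(\omega).$$

Solving (9) gives, up to errors $O(\omega)$ in $\|\cdot\|_\lambda$,

$$\hat s_0=\sum_j\delta_j(g_j+\bar\epsilon_j)\phi_j,\qquad v_0=\sum_j\delta_j(1-\delta_j)(g_j+\bar\epsilon_j)\phi_j.$$

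This proves the first claim.

We have $\sum_j\phi_j(y)^2\le CK$ on $\mathcal U$. Lemma 1 with the two indices $(y,\lambda)$ therefore bounds the sums involving $\bar\epsilon_j$ by $O(\sqrt{K/n})$ on $\mathcal U$. Hence

$$\sup_{\mathcal U}(h^2+v_0^2)\lesssim K/n+K\tau^2+K\omega^2\lesssim\omega.$$

By R2 and Taylor's formula,

$$a^TV=Pw\,a^Tx\,(h^2/2+hv_0)'+O(K^{3/2}\eta_0^2\eta).$$

This is $O(\omega)$ by (6) and (4). ∎

Part (b) gives $\sup_{\mathcal U}|\hat s_t-g|\lesssim\sqrt K\eta$. The constraint $s(\mathcal U)\subset\Theta$ is therefore inactive on $\mathcal N$.

### S3. Gradient and value of the profile likelihood

Let $Q=\mathbb P_n\epsilon(h+v_0)'x$ and $\ell^\circ(t)=\mathbb P_n\{Y\vartheta_t-b(\vartheta_t)\}$.

**Lemma 3.** *Uniformly on $\mathcal N$,*

$$\|n^{-1}\nabla pl(\beta_*+t)-\mathbb P_n\epsilon\xi+It\|\lesssim\|Q\|+\omega+\rho K^{-2}+\kappa(K\eta_0+\sigma)+\gamma\|\mathcal C_t\|.$$

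*Proof.* Let $\dot s$ be the derivative of $\hat s_t$ in direction $a$. Differentiating the score equation gives

$$\mathbb P_n\hat w_t\dot s(u)f(u)+\lambda\Omega(\dot s,f)=\mathbb P_n\{e_tf'(u)-\hat w_t\hat s_t'(u)f(u)\}a^Tx.$$

For $f=v_t$, the left side equals $\mathbb P_ne_t\dot s(u)$ by (9). With $\tilde e_t=e_t-\hat w_tv_t(u)$, it follows that

$$n^{-1}a^T\nabla pl=\mathbb P_n\{\tilde e_t\hat s_t'(u)+e_tv_t'(u)\}a^Tx.$$

Also, $\mathbb P_n\tilde e_tq_a(u)=\lambda\Omega(v_t,q_a)$ by (9). Put $N_t=\tilde e_t-\epsilon+\mu_t$. Then $n^{-1}a^T\nabla pl=\mathbb P_n(\epsilon-\mu_t)\dot\vartheta_t+J_t$, where

$$J_t=\mathbb P_nN_t\dot\vartheta_t+\mathbb P_n\{\tilde e_t(h+k_t)'(u)+e_tv_t'(u)\}a^Tx+\lambda\Omega(v_t,q_a).$$

By (7) and Lemma 1,

$$\mathbb P_n(\epsilon-\mu_t)\dot\vartheta_t=a^T(\mathbb P_n\epsilon\xi-It)+O(\kappa\eta).$$

We claim that $J_t-J_0\lesssim K\eta_0\kappa+\gamma\pi_t$, and check the three terms of $J_t$ in turn.

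*First term.* Let $\bar w$ be the average of $b''$ between $\hat s_t(u)-k_t(u)$ and $\hat s_t(u)$. The proof of Lemma 2(b) shows that

$$N_t-N_0=-\bar wk_t(u)-\hat w_t(v_t-v_0)(u)+\mathcal O(K\eta_0\kappa)=\mathcal O(\pi_t).$$

Replace $u$ by $U$, and then replace $\bar w$ and $\hat w_t$ by $w$. The $L^2$ errors are $O(K\kappa\pi_t)$ and $O(\sqrt K\eta\pi_t)$. The resulting term $-w(k_t+v_t-v_0)(U)$ is orthogonal to $\xi$. By R2 and (7), $\mathbb P_n(N_t-N_0)\dot\vartheta_t$ therefore satisfies the claimed bound. In addition, $\mathbb P_nN_0(\dot\vartheta_t-\dot\vartheta_0)\lesssim\sqrt K\eta_0\kappa$.

*Second term.* The increments of $\tilde e_t$ and $e_t$ are $\mathcal O(\kappa)$, and they multiply terms of size $\mathcal O\{K(\eta_0+\pi_t)\}$. The increments of $(h+k_t)'(u)$ and $v_t'(u)$ are $\mathcal O(K\pi_t)$, and they multiply $\epsilon a^Tx+\mathcal O(\eta_0)$. R1 and R2 give the claim.

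*Third term.* Its increment is $O(\tau\pi_t)$ by (5).

It remains to bound $J_0=\mathbb P_nN_0a^T\xi+a^T(Q-V)+\lambda\Omega(v_0,q_a)$. Here $N_0=-w(h+v_0)+O(h^2+v_0^2)$. By R2, (5) and Lemma 2(c),

$$J_0\lesssim\|Q\|+\eta_0\eta+\omega+\rho K^{-2}.$$

Since $\eta_0\eta\lesssim\omega+\kappa\eta_0$, the lemma follows. ∎

**Lemma 4.** *Uniformly over $t\in\mathcal N$ with $\|t\|\lesssim\sigma$,*

$$n^{-1}\{pl(\beta_*+t)-pl(\beta_*)\}=\ell^\circ(t)-\ell^\circ(0)+\mathcal C_t[h+v_0]+O(\pi_t^2+\sigma\omega).$$

*Proof.* At $\beta_*+t$, pass from the spline $\hat s_0-q_t$ to $\hat s_t$. By Taylor's formula and (10), this changes $\ell_n/n$ by $\lambda\Omega(\hat s_0,k_t)+O(\pi_t^2)$. Equation (9) gives

$$\lambda\Omega(\hat s_0,k_t)=\mathbb P_n\hat w_0v_0k_t+\lambda\Omega(v_0,k_t),\qquad\mathcal G_t[v_0]=\mathbb P_n\bar wv_0(u)k_t(u)+\lambda\Omega(v_0,k_t).$$

The bound (11) also holds with $\bar w$ in place of $\hat w_t$. The change is therefore $\mathcal G_t[v_0]+O(\pi_t^2)$.

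Define

$$\Phi(\vartheta,y_1,y_2)=b(\vartheta+y_1)-b(\vartheta)-b'(\vartheta)y_1+\{b'(\vartheta+y_1)-b'(\vartheta)\}y_2.$$

We have $(\hat s_0-q_t)(u)=\vartheta_t+h(u)$ and $\lambda\Omega(q_t,v_0)\lesssim\sigma\omega$. By (10), the asserted expansion thus holds with the additional term

$$-\mathbb P_n\{\Phi(\vartheta_t,h(u),v_0(u))-\Phi(\vartheta_0,h(U),v_0(U))\}.$$

To bound it, change the three arguments in order. Since $|\partial_\vartheta\Phi|\le C(y_1^2+y_2^2)$, the first change costs $O(\sigma\omega)$.

The increments of the other two arguments are $\mathcal O(K\eta_0\sigma)$. By R1, an error $O(K^2\eta_0^2\sigma^2)=O(\pi_t^2)$ allows us to linearize in them and to evaluate the derivatives at $\vartheta_0$. These derivatives are $H_0+\hat w_0v_0$ and $H_0$.

Finally, replace $h(u)-h(U)$ by $h'(U)x^Tt$, and likewise for $v_0$. The error is an average of products of an $\mathcal O(\eta_0\sigma)$ term and an $\mathcal O(K^2\eta_0\sigma)$ term, so it is again $O(\pi_t^2)$. What remains is $-t^TV=O(\sigma\omega)$. ∎

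### S4. The one-step point

Lemma 2(a) alone is too weak to give (2). We obtain a better bound at one random point, where two terms of order $Kd/n$ cancel.

**Lemma 5.** *Let $O_1,\dots,O_n$ be independent and identically distributed. Let $W_i=G(O_i,\sum_l\zeta(O_l))$ be square integrable, and let $W_i^{(j)}$ be obtained by omitting $l=j$ from the sum. If $E_i$ integrates over $O_i$ only, then*

$$\tfrac12\operatorname{var}\sum_iW_i\le nEW_1^2+n^2E(W_1-W_1^{(2)})^2+n^3E\{E_1(W_1-W_1^{(2)})\}^2.$$

*The last term also bounds $n^2\operatorname{var}(E_1W_1)$.*

*Proof.* The final claim is the Efron–Stein inequality, and $\operatorname{var}\sum_iE_iW_i\le n^2\operatorname{var}(E_1W_1)$. Put $D_i=W_i-E_iW_i$ and $D_i^{(j)}=W_i^{(j)}-E_iW_i^{(j)}$. For $i\ne j$, the variable $D_i^{(j)}$ does not involve $O_j$, while $E_jD_j=E_jD_j^{(i)}=0$. Hence

$$ED_iD_j=E(D_i-D_i^{(j)})(D_j-D_j^{(i)})\le E(W_1-W_1^{(2)})^2.$$

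Summing over $i$ and $j$ completes the proof. ∎

Since $\vartheta_t$ is a function of $x^T(\beta_*+t)$, A4 gives $P(\vartheta_t-\vartheta_0)^2\ge c\|t\|^2$ whenever $\beta_*+t\in\mathcal B$. Letting $t\to0$ shows that $a^TIa\ge c$ for unit $a\perp\beta_*$. Also $\|I\|\le C$. Thus $A=A_{\mathcal V}$ is bounded, and $AIA=A$. Define

$$\psi_i=\epsilon_iA\xi_i,\qquad\bar t=n^{-1}\sum_i\psi_i,$$

so that $E\psi_i\psi_i^T=\varphi A$.

**Lemma 6.** *Uniformly in $\lambda$, $\|Q\|+\|\mathcal C_{\bar t}\|\lesssim_p\sqrt{\Delta/n}$, and*

$$n|\mathcal C_{\bar t}[h+v_0]|+n|\ell^\circ(\bar t)-\ell^\circ(0)-\tfrac12\bar t^TI\bar t|\lesssim_p\sqrt\Delta+\Delta.$$

*Proof.* A subscript $-j$ omits the $j$th summand of an average. Unsubscripted $x,U,\epsilon,\xi,w$ refer to the first observation. By independence and Lemma 1,

$$|\bar t|_x\lesssim\sigma,\qquad|\psi_1/n|_x\lesssim\sigma^2,\qquad|\psi_2/n|_x\lesssim\sigma/\sqrt n.$$

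Let $F(t,f)=\epsilon\{f(u)-f(U)\}-\mu_tf(u)$, so that $F(0,f)=0$. On $|t|_x\le1/K$, its first two derivatives in $t$, measured with respect to $|\cdot|_x$, are $O(Kf^\sharp(U))$ and $O(K^2f^\sharp(U))$.

*Step 1: the mean for non-random $f$.* Let $\alpha=\|f\|_\sharp$ and $t=\bar t_{-1}$. Expanding in $\psi_1/n$ gives

$$E\epsilon f(U+x^T\bar t)=n^{-1}\varphi E\{w\,x^TA\xi\,f'(U+x^Tt)\}+O(K^2\sigma^4\alpha).$$

By (7) and symmetry,

$$E\mu_{\bar t}f(U+x^T\bar t)=\frac{n-1}nE\{w\,\xi^T\psi_2\,f(U+x^Tt)\}+O(\sigma^2\alpha).$$

Expand in $\psi_2/n$ and use $E\psi_2\psi_2^T=\varphi A$. The last expectation becomes

$$n^{-1}\varphi E\{w\,\xi^TAx\,f'(U+x^Tt)\}+O(K^2d^{3/2}n^{-2}\alpha).$$

The leading terms cancel. Since $K\sigma\le1$, we obtain $EF(\bar t,f)\lesssim\sigma^2\alpha$.

*Step 2: the variance for non-random $f$.* Take $W_1=F(\bar t,f)$ in Lemma 5. Then $\|W_1\|_2\lesssim K\sigma\alpha$ and $\|W_1-W_1^{(2)}\|_2\lesssim K\sigma\alpha/\sqrt n$. Next,

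$$a^T\nabla F(t,f)=(\epsilon-\mu_t)f'(u)a^Tx-b''(\vartheta_t)\dot\vartheta_tf(u).$$

If $t=O(\sigma)$ does not involve the first observation, then $E_1$ of this expression is $-Pw\,a^T\xi f+O(K\sigma\alpha)$. Adding $\psi_1/n$ to $t$ costs $O(K^2\sigma^2\alpha)$. Therefore

$$\|E_1\nabla F(\bar t_{-2},f)\|\lesssim K\sigma\alpha+\|Pw\xi f\|.\tag{12}$$

Moreover,

$$E_1(W_1-W_1^{(2)})=n^{-1}\psi_2^TE_1\nabla F(\bar t_{-2},f)+O(K^2\sigma^2\alpha/n).$$

Here $\psi_2$ has bounded covariance and is independent of the vector that it multiplies. Lemma 5 and Step 1 give

$$E\,n\mathcal C_{\bar t}[f]\lesssim d\alpha,\qquad\operatorname{var}(n\mathcal C_{\bar t}[f])\lesssim dK^2\alpha^2+n\|Pw\xi f\|^2.\tag{13}$$

Summing the variances over $f=\phi_j$, we find

$$E\|\mathcal C_{\bar t}\|^2\lesssim\sigma^4+dK^3/n^2=R/n.$$

By the last claim of Lemma 5, the functional $\Gamma[f]=E_1F(\bar t,f)$ also satisfies $E\|\Gamma\|^2\lesssim R/n$.

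*Step 3: random $f$.* Let $\bar f=\sum_jc_j\bar\epsilon_j\phi_j$, with non-random $|c_j|\le C$. Write

$$\mathcal K(y,y')=\sum_jc_j\phi_j(y)\phi_j(y'),\qquad\chi_i=\epsilon_i\mathcal K(\cdot,U_i),$$

so that $\bar f=n^{-1}\sum_i\chi_i$. Then $\|\chi_i\|\lesssim\sqrt K$, $\sup_{\mathcal U}\chi_i^\sharp\lesssim K$ and $\|\bar f^\sharp(U)\|_2\lesssim\alpha:=\sqrt{K/n}$. Since $2\partial_1\mathcal K(y,y)$ is the derivative of $\mathcal K(y,y)$, (6) gives

$$\|E\epsilon^2\partial_1\mathcal K(U,U)x\|\le CK.\tag{14}$$

The mean of $n\mathcal C_{\bar t}[\bar f]$ is $EF(\bar t,\chi_1)+(n-1)EF(\bar t,\chi_2)$. Expand the first term at $t=0$. Since $E\bar t_{-1}=0$, it is $O(K^3\sigma^2)$. Expand the second at $\bar t_{-2}$. Its constant and linear terms have mean zero, because $E\chi_2=0$ and $E\epsilon^2\xi\phi_j=0$. Its remainder is $O(K^{5/2}\sigma^2)$. Thus the mean is $O(R)$.

For the variance, take $W_1=F(\bar t,\bar f)$, so that

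$$W_1-W_1^{(2)}=\{F(\bar t,\bar f_{-2})-F(\bar t_{-2},\bar f_{-2})\}+n^{-1}F(\bar t,\chi_2).$$

The first two terms in Lemma 5 are $O(nK^2\sigma^2\alpha^2)=O(R)$. For the third term, we treat the braces as in Step 2. This is legitimate because (12) remains true for $\bar f_{-2}$. Indeed, by (14), its summand $\chi_1/n$ contributes $O\{(K+K^3\sigma)/n\}=O(K\sigma\alpha)$.

It remains to bound $E_1F(\bar t,\chi_2)=\Gamma[\chi_2]$. Replacing $\bar t$ by $\bar t_{-2}$ changes $\Gamma$ by $O(K\sqrt d/n)$ in norm and makes it independent of $\chi_2$. The coefficients of $\chi_2$ have bounded covariance, so

$$E\,\Gamma[\chi_2]^2\lesssim R/n+K^3d/n^2\lesssim R/n.$$

Lemma 5 now gives $\|n\mathcal C_{\bar t}[\bar f]\|_2\lesssim\sqrt R+R$.

*Step 4: the vector $Q$, and uniformity in $\lambda$.* For non-random $f$,

$$E\|\mathbb P_n\epsilon f'x\|^2\lesssim K^2\sigma^2\|f\|_\sharp^2.$$

For $\bar f$, consider one coordinate of

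$$\mathbb P_n\epsilon\bar f'x=n^{-2}\sum_{i,j}\epsilon_i\epsilon_j\partial_1\mathcal K(U_i,U_j)x_i.$$

Its off-diagonal part has second moment $O(K^3/n^2)$. Its diagonal part has variance $O(K^4/n^3)$ and, by (14), mean $O(K/n)$. Hence $E\|\mathbb P_n\epsilon\bar f'x\|^2\lesssim R/n$.

Write $f_\lambda+\bar f_\lambda$ as its value at zero plus the integral of its derivative in $\lambda$. We have $f_0=s_*-g$, and $\partial_\lambda f_\lambda$ is a spline of norm at most $CK^2$. Also, $\partial_\lambda\bar f_\lambda$ is $\min(K^4,1/\lambda)$ times a function of the form treated in Step 3. Integrating the moment bounds, and using (4) and (5), gives

$$E\sup_\lambda\|\mathbb P_n\epsilon(f_\lambda+\bar f_\lambda)'x\|\lesssim K\sigma\tau+\sqrt{R/n}\lesssim\sqrt{\Delta/n},$$

$$E\sup_\lambda n|\mathcal C_{\bar t}[f_\lambda+\bar f_\lambda]|\lesssim(d+K\sqrt d)\tau+\sqrt n\rho K^{-2}+\sqrt R+R\lesssim\sqrt\Delta+\Delta.$$

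The remainder in Lemma 2(c) adds $O(\gamma\omega)$ to $Q$, by R2. It adds $O(n\omega\|\mathcal C_{\bar t}\|)\lesssim_p\Delta$ to $n\mathcal C_{\bar t}[h+v_0]$.

*Step 5: the submodel.* Since $\bar t^T\mathbb P_n\epsilon\xi=\bar t^TI\bar t$, the last quantity in the lemma is $|\sum_iW_i|$, where $W_1=F^\circ(\bar t)$ and

$$F^\circ(t)=Y(\vartheta_t-\vartheta_0)-b(\vartheta_t)+b(\vartheta_0)-\epsilon\xi^Tt+\tfrac12t^TIt.$$

This function and its gradient vanish at zero, and its second derivative is $O(1)$ with respect to $|\cdot|_x$. By (7), $\|P\nabla F^\circ(t)\|\lesssim\sigma^2$ for $t=O(\sigma)$. The argument of Step 2, with $\sigma^2$ in place of $K\sigma\alpha$, bounds the variance by $O(n\sigma^4)=O(R)$.

For the mean, let $t=\bar t_{-1}$. Then

$$EW_1=EF^\circ(t)+n^{-1}E\psi_1^T\nabla F^\circ(t)+O(\sigma^4).$$

We expand both terms at zero, using the third derivative of $g$ and the second derivative of $q$. On the event $u\notin\mathcal U$ the remainders lose a factor $\sigma$, but this event has probability $O(\sigma)$.

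Thus $\psi_1^T\nabla F^\circ(t)$ is a linear form in $t$, which has mean zero, plus a remainder of $L^1$ norm $O(d\sigma^2)$. Similarly,

$$\vartheta_t-\vartheta_0=\xi^Tt+\tfrac12g''(U)(x^Tt)^2-q_t'(U)x^Tt+O(\sigma^3)\quad\text{in }L^1.$$

Hence $EF^\circ(t)$ is, up to $O(\sigma^4)$, the mean of boundedly many products of three linear forms in $t$. Because $t$ is a centred sum independent of the first observation, each such mean is $O\{n(\sigma/\sqrt n)^3\}=O(\sigma^4)$. Therefore $nEW_1\lesssim R$. ∎

### S5. Proofs of Result 1 and Proposition 1

*Localization.* For a feasible pair $(\beta,s)$, clip $s(x^T\beta)$ at $\pm C\log n$. Since $b''\ge c$ and $\max_i|\epsilon_i|\le C'\log n$, clipping can only increase the likelihood when $C$ is large.

Let $D$ be the clipped value minus $g(U)$, and let $F$ be the corresponding log-likelihood difference. Then $PF\le-c\|D\|_2^2$ and $\|F\|_2\lesssim\|D\|_2$, and $|F|\lesssim1$ on $\mathcal E$. Lemma 1 and A4 give

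$$n^{-1}\{\ell_n(\beta,s)-\ell_n(\beta_*,g)\}\le-c\|\beta-\beta_*\|^2+O\{(K+d)/n\}.\tag{15}$$

On the other hand, $n^{-1}\{pl(\beta_*)-\ell_n(\beta_*,g)\}=O(\eta_0^2)$ by R1 and R2. Therefore $pl(\beta)\ge pl(\beta_*)$ implies $\|\beta-\beta_*\|\lesssim\eta$. This argument uses Section S2 only at $t=0$. We can thus fix $c_1$ so that all such $\beta-\beta_*$, and $\bar t$, lie in $\frac12\mathcal N$.

*Maximization.* For $\theta\in\mathcal V$, put $\beta(\theta)=\sqrt{1-\|\theta\|^2}\,\beta_*+\theta$ and $\Lambda(\theta)=pl(\beta(\theta))/n$. Here $t=\theta+O(\|\theta\|^2)$, so $\kappa\lesssim\sigma+\|\theta-\bar t\|$. By Lemmas 2(a) and 6,

$$\|\mathcal C_t\|\lesssim_p\sqrt{\Delta/n}+\gamma\|\theta-\bar t\|.$$

We also have $\Pi\mathbb P_n\epsilon\xi=\Pi I\bar t$, and the curvature of the sphere adds $O(\eta\|\theta\|)$ to the leading term in Lemma 3. That lemma and (4) therefore give, uniformly,

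$$\|\nabla\Lambda(\theta)+\Pi I(\theta-\bar t)\|\lesssim_p\sqrt{\Delta/n}+\gamma\|\theta-\bar t\|.$$

Integrate along the segment from $\bar t$ to $\theta$, and use the lower bound on $I$. This yields

$$0\le\sup_{\mathcal B_{\mathcal V}}pl-pl(\beta(\bar t))\lesssim_p\Delta.$$

The points $\beta(\bar t)$ and $\beta_*+\bar t$ differ by $O(\sigma^2)\beta_*$. A variance calculation gives $\beta_*^T(\mathbb P_n\epsilon\xi-I\bar t)=O_p(n^{-1/2})$. By Lemma 3,

$$pl(\beta(\bar t))-pl(\beta_*+\bar t)\lesssim_p n\sigma^2\big(n^{-1/2}+\sqrt{\Delta/n}\big)\le\sqrt\Delta+\Delta.$$

Finally, $n\pi_{\bar t}^2\lesssim_p\Delta$ and $n\bar t^TI\bar t=S_n^TAS_n$. Lemmas 4 and 6 with (4) now prove Result 1.

At $\beta(\bar t)$, every sample index is within $O(\sigma)=o(1/K)$ of $\mathcal U$. The fitted values there are thus interior to $\Theta$. This point is not discarded, which proves Remark 1.

*Proof of Proposition 1.* Apply Result 1 to $\beta_*^\perp$ and to $\beta_*^\perp\cap\ker M$. The latter has codimension $r$ in the former. Subtracting gives

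$$\sup_\lambda\big|T_n(\lambda)/\varphi-\|Z_n\|^2\big|=o_p(\sqrt r),\qquad Z_n=n^{-1/2}\sum_i\zeta_i.$$

The $\zeta_i\in\mathbb R^r$ are independent and identically distributed, centred, and have identity covariance. They satisfy $E(a^T\zeta_i)^4\le C$ for unit $a$.

By passing to subsequences, we may suppose that $r$ is constant or tends to infinity. In the first case, Lyapunov's theorem gives $\|Z_n\|^2\to\chi_r^2$ in distribution.

In the second case, $n^{-1}\sum_i\|\zeta_i\|^2=r+o_p(\sqrt r)$. For the remaining terms we use Hall (1984, Theorem 1). It states that a degenerate U-statistic with symmetric kernel $H$ is asymptotically normal if

$$(EG^2+n^{-1}EH^4)/(EH^2)^2\to0,\qquad\text{where }G(y,y')=EH(\zeta_1,y)H(\zeta_1,y').$$

For $H(y,y')=y^Ty'$ we have $G=H$, $EH^2=r$ and $EH^4\le Cr^2$. Hence $(\|Z_n\|^2-r)/\sqrt{2r}\to N(0,1)$, and the same limit holds for $\chi^2_r$.

Replacing $\varphi$ by $\hat\varphi$ costs $o_p(\sqrt r)$. Both limit laws are continuous, so the distribution functions converge uniformly. ∎

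### S6. Proofs of Propositions 2–4

The null set consists of $\beta_*$ alone. For $\lambda=0$, every feasible pair gives the lower bound $T_n\ge2\{\ell_n(\beta,s)-pl(\beta_*)\}$. In Propositions 2 and 3 we use

$$l_\theta=(1+\|\theta\|^2)^{1/2},\qquad\beta=(1,\theta^T)^T/l_\theta,\qquad s(u)=l_\theta u+f(u).$$

This pair is feasible when $\theta$ and $\sup_{\mathcal U}|f|$ are small. Its fitted value is $U+z^T\theta+f(u)$, where $u=(U+z^T\theta)/l_\theta$.

Bold letters denote vectors and matrices over the sample. The design matrix $\mathbf Z$ has singular values of order $\sqrt n$. Lemma 1 requires no rate conditions, and the error terms below gain a power of $n$, which absorbs logarithms.

*Proof of Proposition 2.* Let $\mathbf H$ project onto the columns of $\mathbf Z$. Put $\mathbf y=\mathbf H\boldsymbol\epsilon=\mathbf Z\hat\theta$ and $\mathbf e=\boldsymbol\epsilon-\mathbf y$. Then $\|\mathbf y\|^2\sim\chi_r^2$ and $\|\hat\theta\|+\max_i|y_i|\lesssim\sigma$. Given the design and $\mathbf y$, we have $\mathbf e\sim N(0,\mathrm{Id}-\mathbf H)$.

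Let $\hat u$ be the index at $\hat\theta$. Let $\boldsymbol\Pi_0$ and $\boldsymbol\Pi_1$ project onto the vectors of splines evaluated at $U$ and at $\hat u$. For a fresh observation, conditionally on $z$, the index $\hat u$ is uniform on an interval whose ends are within $O(\sigma)$ of $\pm1$.

*Choice of spline.* We choose $f$, a small slope $S$ and a frequency $L$ such that, with probability tending to one,

$$\sup_{\mathcal U}|f^{(j)}|\lesssim SL^{j-1}\ \ (j\le2),\qquad Pf'(\hat u)^2\ge cS^2.\tag{16}$$

We also show that, with $\mathbf f=(f(\hat u_i))$,

$$\|\boldsymbol\epsilon\|^2-\|\boldsymbol\Pi_0\boldsymbol\epsilon\|^2-\|\mathbf e-\mathbf f\|^2\ge\|\mathbf y\|^2-o_p(dS^2).\tag{17}$$

In case I, $\nu_1>1/3>\nu_2$. Take $L=n^\varepsilon/\sigma$ and $S=n^{-2\varepsilon}$, with $\varepsilon>0$ so small that $L=o(K)$ and $dS^2$ dominates both $K$ and $\sqrt d$. Let $f$ be $S/L$ times an alternating sum of the B-splines supported in $[-\frac12,\frac12]$, built on a subgrid of the knots with spacing of order $1/L$. Then (16) holds. Also $\|\mathbf f\|^2\le Cn^{-2\varepsilon}dS^2$, $\mathbf e^T\mathbf f=O_p(\|\mathbf f\|)$ and $\|\boldsymbol\Pi_0\boldsymbol\epsilon\|^2=O_p(K)$. This gives (17).

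In case II, take $L=K$, $S=K^{3/2}/\sqrt n$ and $\mathbf f=\boldsymbol\Pi_1\mathbf e$. Then $dS^2=K^3\sigma^2$ dominates $\sqrt d$. Here $\gamma$ decays like a power of $n$, so R1 and R2 apply. By (8) and R1, both projections have rank $K$, and $\|\boldsymbol\Pi_1-\boldsymbol\Pi_0\|\lesssim K\sigma$.

For any spline $f_1$, conditional uniformity gives $\|Pf_1(\hat u)z\|\lesssim\sqrt K\sigma\|f_1\|$. With R2, this yields $\|\mathbf H\boldsymbol\Pi_1\|\lesssim\sqrt K\sigma$. Hence the B-spline coefficients of $f$ are conditionally centred normal, with covariance eigenvalues of order $K/n$. This implies (16), because $\int_{-1/2}^{1/2}f'^2$ is at least $cK$ times a sum of squared differences of order $K$ adjacent pairs of coefficients.

Conditionally, $\|\boldsymbol\Pi_1\mathbf e\|^2-\|\boldsymbol\Pi_0\mathbf e\|^2$ has mean at least $-\operatorname{tr}(\mathbf H\boldsymbol\Pi_1)=O(K^2\sigma^2)$ and variance $O(K^3\sigma^2)$. Moreover $E\|\boldsymbol\Pi_0\mathbf y\|^2\le K\sigma^2$, so

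$$\|\boldsymbol\Pi_0\mathbf e\|^2-\|\boldsymbol\Pi_0\boldsymbol\epsilon\|^2=-2\mathbf e^T\boldsymbol\Pi_0\mathbf y-\|\boldsymbol\Pi_0\mathbf y\|^2=o_p(1).$$

This again gives (17). In both cases $\|\mathbf H\mathbf f\|=o_p(\sqrt dS)$.

*A second move of the index.* Let $\mathbf c=(e_if'(\hat u_i))$, and let $\mathbf c_\perp$ be its component orthogonal to $\mathbf e$ and $\mathbf y$. Conditional uniformity and (16) give $Pf'(\hat u)=o(S)$. By Lemma 1,

$$\|\mathbf c\|^2=nPf'(\hat u)^2+o(nS^2),\qquad\mathbf c^T\mathbf e=o(nS),\qquad\mathbf c^T\mathbf y=o(n\sigma S).$$

Thus $cnS^2\le\|\mathbf c_\perp\|^2\lesssim nS^2$.

Given $(\mathbf U,\boldsymbol\epsilon,\mathbf y,\hat\theta)$, the vector $\mathbf c$ is fixed, and the law of $\mathbf Z$ is invariant under rotations of $\mathbb R^n$ that fix $\mathbf e$ and $\mathbf y$. The part of its column space orthogonal to $\mathbf y$ is therefore a uniformly distributed $(r-1)$-dimensional subspace of $\{\mathbf e,\mathbf y\}^\perp$. Let $\mathbf m=\mathbf Z\theta_1$ be the projection of $\mathbf c$ onto this subspace. Then, with probability tending to one,

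$$cdS^2\le\|\mathbf m\|^2\lesssim dS^2,\qquad\|\theta_1\|\lesssim\sigma S.$$

Move from $\hat\theta$ to $\hat\theta+\theta_1$, keeping $f$ fixed. Let $u$ be the new index and $\mathbf a=(f(u_i)-f(\hat u_i))$. The residual sum of squares falls by

$$2\mathbf e^T\mathbf a-2\mathbf f^T\mathbf m-2\mathbf f^T\mathbf a-\|\mathbf m+\mathbf a\|^2.\tag{18}$$

Since $u-\hat u=z^T\theta_1+O(\sigma^2SX)$, we have $\|\mathbf a\|\lesssim\sqrt dS^2$ and

$$f(u)-f(\hat u)-f'(\hat u)z^T\theta_1\lesssim(SL+1)\sigma^2S^2X^2.$$

By Lemma 1 and the bound on $\max_i|y_i|$,

$$\mathbf e^T\mathbf a-\mathbf c^T\mathbf m\lesssim dS^2(SL+1)\sqrt{(K+d)/n}=o(dS^2).$$

Also $\mathbf c^T\mathbf m=\|\mathbf m\|^2$, and $|\mathbf f^T\mathbf m|\le\|\mathbf H\mathbf f\|\|\mathbf m\|=o_p(dS^2)$.

It remains to bound $\mathbf f^T\mathbf a$. In case I it is $o_p(dS^2)$ by the Cauchy–Schwarz inequality. In case II, write

$$2\mathbf f^T\mathbf a+\|\mathbf a\|^2=n\mathbb P_n\{f(u)^2-f(\hat u)^2\}.$$

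Its population counterpart is $O(K\sigma S)$, because the ends of the conditional range of the index move by $O(\sigma S)$. By Lemma 1, its fluctuation is $O\{\sigma S^2\sqrt{K(K+d)}\}$. Both are $o(dS^2)$.

Thus (18) equals $\{1+o_p(1)\}\|\mathbf m\|^2$. Together with (17), this gives $T_n\ge\|\mathbf y\|^2+cdS^2$ with probability tending to one. Since $\|\mathbf y\|^2\sim\chi_r^2$ and $dS^2/\sqrt r\to\infty$, the proposition follows. ∎

*Proof of Proposition 3.* Let $\tilde\epsilon_i=\epsilon_i/\sqrt{w_i}$, and let $\mathbf H$ project onto the columns of $\mathrm{diag}(\sqrt{w_i})\mathbf Z$. Take $f=0$, and choose $\theta$ so that

$$y_i:=z_i^T\theta=(\mathbf H\tilde{\boldsymbol\epsilon})_i/\sqrt{w_i}.$$

The Sherman–Morrison formula and independence give $H_{ii}\lesssim\sigma^2$, and $H_{ij}\lesssim\sqrt d/n$ for $i\ne j$. Hoeffding's inequality gives $\max_i|y_i|\lesssim\sigma$.

On a neighbourhood of $[-1,1]$ we have $b''''=b''(1-6b'')\le-c$. Hence

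$$2\{\ell_n(\beta,s)-\ell_n(\beta_*,g)\}\ge\|\mathbf H\tilde{\boldsymbol\epsilon}\|^2-\tfrac13\sum_ib'''(U_i)y_i^3+c\sum_iy_i^4.$$

The first term is $r+O_p(\sqrt r)$. By the Cauchy–Schwarz inequality, the last is at least $cd^2/n$ with probability tending to one.

Given the design, the cubic term has absolute mean at most

$$C\sum_{i,j}|H_{ij}|^3\lesssim n\sigma^6+d^{3/2}/n.$$

Setting $\tilde\epsilon_j$ to zero changes it by $O(|(\mathbf H\mathbf v)_j|+\sigma H_{jj})$, where $v_i=b'''(U_i)y_i^2/\sqrt{w_i}$. The Efron–Stein inequality therefore bounds its variance by $O(n\sigma^4)$. So the cubic term is $o_p(d^2/n)$.

Finally, the argument for (15), with $\beta=\beta_*$ fixed, bounds $pl(\beta_*)-\ell_n(\beta_*,g)$ above by $O(K)$. Since $d^2/n$ exceeds both $K$ and $\sqrt d$ by a power of $n$, the proposition follows. ∎

*Proof of Proposition 4.* Put $\beta(\theta)=(\sqrt{1-\theta^2},\theta)^T$. At this index, let $G$ be the sample Gram matrix of a fixed basis of $\mathcal S$. Let $D$ be the matrix of $\Omega$, and let $\tilde\delta$ be the least-squares coefficient vector. Near $(\theta,\lambda)=(0,0)$ the constraint is inactive, and

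$$pl_\lambda=pl_0-\tfrac12n\lambda^2\Psi_n(\theta,\lambda),\qquad\Psi_n=\|G^{1/2}(G+\lambda D)^{-1}D\tilde\delta\|^2.$$

The basis is continuously differentiable with bounded derivative. By the uniform law of large numbers, $\partial_\theta\Psi_n\to\Psi'(0)$ in probability, uniformly on shrinking neighbourhoods of $(0,0)$. Here

$$\Psi(\theta)=\sup_{f\in\mathcal S}\frac{\Omega(s_\theta,f)^2}{Pf(x^T\beta(\theta))^2},$$

and $s_\theta$ is the population least-squares fit.

The derivative of the index at zero is $U+z$, and $z$ is centred and independent of $(U,Y)$. We may thus compute $\Psi'(0)$ using the index $(1+\theta)U$ and cubic polynomials. Then $s_\theta(u)=u^3/(1+\theta)^3$ and $\Omega(s_\theta,f)=24f_3/(1+\theta)^3$, where $f_3$ is the leading coefficient of $f$. The minimum of $Pf((1+\theta)U)^2$ given $f_3$ is proportional to $f_3^2(1+\theta)^6$. Hence $\Psi'(0)=-12\Psi(0)<0$.

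Apply Lemmas 3 and 6 to $pl_0$. For each fixed $y$,

$$2\{pl_\lambda(\beta(y/\sqrt n))-pl_\lambda(\beta_*)\}=2y\{W_n+6\lambda_*^2\Psi(0)\}-I_{22}y^2+o_p(1),$$

where $W_n\to N(0,I_{22})$ in distribution. Maximize over increasingly large and fine finite grids of $y$. This shows that $T_n$ is asymptotically stochastically at least as large as a noncentral $\chi^2_1$ variable with noncentrality $36\lambda_*^4\Psi(0)^2/I_{22}>0$. ∎
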